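\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\sU}{\mathbin{\mathsf{sU}}}
\newcommand{\sR}{\mathbin{\mathsf{sR}}}
\newcommand{\B}{\mathbin{\mathsf{B}}}
\newcommand{\tex}{\operatorname{tex}}
\newcommand{\hz}{\operatorname{h}}
\newcommand{\STEP}{\textsf{STEP}}
\newcommand{\JUMP}{\textsf{JUMP}}
\newcommand{\PRUNE}{\textsf{PRUNE}}

\title{A Short Correctness Proof for a Tree-Shaped Tableau\\
for Bounded Discrete-Time Signal Temporal Logic\\
with a Repaired Jump Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Melani, Bartocci, and Chiari proposed a one-pass, tree-shaped tableau for
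the satisfiability of bounded discrete-time Signal Temporal Logic (STL), with
a rule that jumps over long time intervals. Their soundness and completeness
theorems are false for the rule as published. Zamponi et al.\ discovered this
and repaired the rule by analyzing the times at which propositions may conflict.

This paper gives a different repair, which admits a short, self-contained
proof. A branch may jump once its label has repeated up to a shift in time,
and later repetitions are pruned. We prove that the resulting tableau is finite,
sound, and complete for every bounded discrete-time STL formula. Soundness
follows by iterating the repetition, and completeness by an extremal choice.
We also show that, if jumps are enabled whenever possible, the number of time
steps on a branch has a bound independent of the intervals of the unnested
temporal operators.
\end{abstract}

\section{Introduction}
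\label{sec:intro}

Requirements for cyber-physical systems are often written in Signal Temporal
Logic (STL)~\cite{MN04}, and deciding whether they can all be met is a
satisfiability problem. Melani, Bartocci, and Chiari~\cite{MBC25} approach this
problem, for discrete time and bounded intervals, with a tree-shaped tableau.
Its \STEP{} rule advances time by one unit, while its \JUMP{} rule advances it
to the next interval bound. Their main result states that the tableau is
finite and has an accepted branch exactly when the input is satisfiable.

\paragraph{An example}
That statement cannot be proved as it stands. Zamponi et al.~\cite{ZLBC26}
showed that both directions fail. With $q$ standing for $z>0$, their
counterexample to soundness is
\[
\G_{[0,5]}(q\lor \G_{[2,2]}\,q)\land \G_{[3,5]}\neg q .
\]
Since $q$ is false at time 3, it must be true at time 5, so the formula is
unsatisfiable. The original rule jumps from 3 to 5, moves this obligation to
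time 7, and reaches an accepted node. Completeness fails even without nesting:
\[
\F_{[0,2]}(z=0)\land \F_{[0,2]}(z=1)\land \F_{[0,2]}(z=2)
\]
is satisfied by $z(t)=t$. At most one conjunct is fulfilled at time 0, after
which the original rule jumps to time 2. There it requires two different
values of $z$, so all branches are rejected.

\paragraph{Our approach}
Any correct version of the theorem must therefore change the rule. We keep the
basic tableau of~\cite{MBC25} and the form of its jumps, and change the
conditions under which they occur. We wait until a branch has gone through a
\emph{loop}, returning to an earlier label up to a time shift. Every subsequent
node could then have been reached later, by going around the loop more often.
This justifies a jump to the next bound. It also makes further repetitions
useless, so we prune them.

\paragraph{Our contribution}
\begin{itemize}
\item We prove termination, soundness, and completeness of the repaired tableau
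for all bounded discrete-time STL formulas, with arbitrary nesting and any
order of expansion (Theorems~\ref{thm:term}--\ref{thm:compl}). The proof
consists of three short lemmas and one extremal argument. It cites no earlier
result, and includes the correctness of the basic tableau.
\item We prove that the repair retains the purpose of jumping. If jumps are
enabled whenever possible, no branch has more than $2^{O(n(c+1))}$ time steps,
where $n$ counts the temporal operators and $c$ is the largest bound of a
\emph{nested} one (Theorem~\ref{thm:size}).
\end{itemize}
These theorems concern the rule defined here. We do not reprove the correctness
of the different rule of~\cite{ZLBC26}.

\paragraph{Paper organization}
Sec.~\ref{sec:rw} discusses earlier work and Sec.~\ref{sec:stl} fixes the logic.
Sec.~\ref{sec:tableau} defines the tableau and contains all proofs.
Sec.~\ref{sec:concl} concludes.

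\section{Related Work}
\label{sec:rw}

From Melani et al.~\cite{MBC25} we take the basic tableau, the time horizon,
and the idea that a jump should shift extracted operators while leaving the
others in place.

The closest work is the corrected tableau of Zamponi et al.~\cite{ZLBC26}.
They assign a validity interval to each occurrence of a proposition, and prove
a lemma locating these occurrences in the basic tableau. Four families of
intervals per node then yield a soundness limit and a completeness guard for
the jump. Correctness of the basic tableau is quoted from~\cite{MBC25}.
Our proof needs no analysis of conflicts between propositions, since the loop
already certifies that the skipped instants can be filled. The price is that a
jump adds a child, and that labels must be compared with those of ancestors.
The two rules also jump in different places. For instance, their overlap
condition~\cite[Sec.~4.3.1]{ZLBC26} disables jumps on
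$\G_{[0,N]}\,q\land\G_{[0,N]}\,q'$ at all times before $N$, whereas ours jumps
from time 1 to time $N$. We do not claim that either rule is always faster.

Accepting or pruning a branch by comparing it with its ancestors comes from
Reynolds' tableau for LTL~\cite{Rey16}, which Geatti et al.~\cite{GGMR18}
extended to a timed logic. Replacing a long walk by a short one plus repetitions
of a cycle is a classical idea for unary automata~\cite{Chr86}, and underlies
loop acceleration in verification~\cite{BW94}. Lemma~\ref{lem:local} is the
usual correctness argument for formula progression~\cite{BK98,KWSR24}, stated
with absolute times. Yu et al.~\cite{YLB26} give tableaux for STL over
continuous time, which we do not consider.

\section{Signal Temporal Logic}
\label{sec:stl}

A \emph{signal} is a function $w:\mathbb N\to\mathbb R^d$. A \emph{literal}
$\ell$ is $\top$, a linear constraint $f=r$ or $f>r$ on the current value of
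the signal, or the negation of one of these. Formulas in \emph{strict normal
form} are given by
\[
\varphi ::= \ell\mid\varphi_1\land\varphi_2\mid\varphi_1\lor\varphi_2
\mid\varphi_1\sU_{[a,b]}\varphi_2\mid\varphi_1\sR_{[a,b]}\varphi_2
\qquad(a\le b\text{ in }\mathbb N).
\]
Literals and connectives have their usual meaning. The formula
$\varphi_1\sU_{[a,b]}\varphi_2$ holds at $(w,t)$ iff
\[
\exists t'\in[t+a,t+b]:\ (w,t')\models\varphi_2
\text{ and }\forall t''\in[t+a,t'-1]:\ (w,t'')\models\varphi_1,
\]
and $\varphi_1\sR_{[a,b]}\varphi_2$ is its dual
$\neg(\neg\varphi_1\sU_{[a,b]}\neg\varphi_2)$. We abbreviate
$\top\sU_I\varphi$ by $\F_I\varphi$ and $\neg\top\sR_I\varphi$ by $\G_I\varphi$.
A formula $\phi$ is \emph{satisfiable} if $(w,0)\models\phi$ for some $w$.

As in~\cite{MBC25}, the normal form loses no generality. The ordinary STL
until satisfies
\[
\varphi_1\U_{[a,b]}\varphi_2\equiv
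\G_{[0,a]}\varphi_1\land\bigl(\varphi_1\sU_{[a,b]}(\varphi_1\land\varphi_2)\bigr),
\]
and negations can be pushed inward by duality.

We call a formula $\varphi_1\B_{[a,b]}\varphi_2$ with $\B\in\{\sU,\sR\}$ an
\emph{operator}. An occurrence of an operator is \emph{nested} if it lies inside
another operator, and \emph{unnested} otherwise. The formula $\tex^t(\varphi)$
is obtained by adding $t$ to both bounds of each unnested operator of $\varphi$.
The \emph{horizon} $\hz$ is $0$ on literals, is the maximum over the arguments
for $\land$ and $\lor$, and satisfies
$\hz(\varphi_1\B_{[a,b]}\varphi_2)=b+\max(\hz(\varphi_1),\hz(\varphi_2))$.

\section{Tree-Shaped Tableau}
\label{sec:tableau}

Fix a formula $\phi$ in strict normal form. We recall the basic tableau, add
the jumps, and then prove correctness.

\subsection{The Basic Tableau}
\label{sec:basic}

A \emph{state} $x$ consists of a time $t(x)$ and a finite set $\Gamma(x)$ of
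formulas, its \emph{label}. An operator $\psi$ in a label may be \emph{marked},
written $\overline\psi$, to indicate that it is postponed to the next instant.
Intervals of unnested operators are read as absolute times, and we require
their upper bounds to be at least $t(x)$. The rules below preserve this
requirement. Each node of the tableau carries a state, and we use the same
letter for both. The root $u_0$ has time $0$ and label $\{\phi\}$.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
$\psi\in\Gamma(x)$, unmarked & condition & first child & second child\\
\midrule
$\varphi_1\lor\varphi_2$ & & $\varphi_1$ & $\varphi_2$\\
$\varphi_1\land\varphi_2$ & & $\varphi_1,\ \varphi_2$ & \\
$\varphi_1\sU_{[a,b]}\varphi_2$ & $a\le t$ & $\tex^t(\varphi_2)$
  & $\tex^t(\varphi_1),\ \overline\psi$\\
$\varphi_1\sR_{[a,b]}\varphi_2$ & $a\le t$
  & $\tex^t(\varphi_1),\ \tex^t(\varphi_2)$
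  & $\tex^t(\varphi_2),\ \overline\psi$\\
\bottomrule
\end{tabular}
\caption{Expansion rules at time $t=t(x)$. Each child has time $t$, and its label
is $\Gamma(x)$ with $\psi$ replaced by the listed formulas. The formulas
$\tex^t(\varphi_i)$ are said to be \emph{extracted} from $\psi$.}
\label{tab:rules}
\end{table}

If some expansion rule of Table~\ref{tab:rules} applies to $x$, any one of them
is used. Otherwise $x$ is \emph{poised}: its label contains only literals,
marked operators, and operators with $a>t(x)$. The first applicable rule of the
following list is then used.
\begin{description}
\item[\textsf{LOCALLY-UNSAT}] Reject $x$ if no value in $\mathbb R^d$ satisfies
all its literals, including the negated ones.
\item[\textsf{UNTIL}] Reject $x$ if it contains a marked $\sU$ operator with
$b=t(x)$.
\item[\textsf{EMPTY}] Accept $x$ if it contains no operator.
\item[\STEP] Give $x$ a child with time $t(x)+1$, labeled by the operators of
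$\Gamma(x)$ with $b>t(x)$, without their marks.
\end{description}
We call these rules and the expansions \emph{basic}. We write $x\Rightarrow y$
if the state $y$ results from $x$ by zero or more expansions and \STEP s, with
any choices of formulas to expand. The dedicated rules for $\F$ and $\G$
in~\cite{MBC25} merely omit the literal $\top$ and the child containing
$\neg\top$; using them changes nothing below.

\subsection{The \JUMP{} Rule}
\label{sec:jump}

\subsubsection{Example}

Consider $\G_{[0,N]}(z>5)\land\F_{[0,N+1]}(z<0)$ with $N\ge3$, an example
of~\cite{MBC25} when $N=10$. The label consisting of the two conjuncts occurs
at time 0. The only way to survive this instant is to postpone $\F$, which gives
the same label at time 1. This is a loop, so the node at time 1 receives a
child at time $N$ with the same label. The node is also expanded as usual, but
this only reproduces the label at time 2, where it is pruned.

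With nesting, labels repeat only up to a shift. A branch for
$\G_{[0,N]}\F_{[0,1]}\,q$ contains, besides the $\G$ operator, $\F_{[0,1]}\,q$ at
time 1 and $\F_{[1,2]}\,q$ at time 2. It jumps to time $N$ with
$\F_{[N-1,N]}\,q$.

\subsubsection{Formal definition}

Each operator in a label is a copy of an occurrence of an operator in $\phi$,
called its \emph{origin}. Copies with different origins are regarded as
different, and origins are ordered by containment in $\phi$.

Given a set $A$ of origins, an operator is \emph{fixed} if its origin is in $A$,
and \emph{moving} otherwise. The \emph{shift} $x^{+k}$ is obtained from $x$ by
adding $k$ to the time and to both bounds of every unnested moving operator.
Clearly $x^{+0}=x$ and $(x^{+j})^{+k}=x^{+(j+k)}$.

\begin{definition}
\label{def:loop}
Let $u$ be a node created by \STEP, with a nonempty label. Let $A$ be the set
of maximal origins among the members of $\Gamma(u)$. Let $v$ be an ancestor of
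$u$ with $p=t(u)-t(v)>0$, and let $e$ be the least bound of a fixed operator of
$\Gamma(u)$ that exceeds $t(v)$. The pair $(v,u)$ is a \emph{loop}, with
\emph{period} $p$ and \emph{deadline} $e$, if
\[
u=v^{+p}\qquad\text{and}\qquad t(u)<e .
\]
Its \emph{window} consists of $u$, called the \emph{head}, and the descendants
of $u$ with time less than $e$.
\end{definition}

The tableau is built from the root down. When \STEP{} creates a node $u$, we may
\emph{open} the window of one loop $(v,u)$, provided that no node on the path
from $v$ to the parent of $u$ lies in an opened window. From now on ``window''
means an opened window. Windows are thus disjoint, and shifts in a window and
on its loop always refer to the set $A$ of that loop.

An \emph{entry node} is the root or a node created by \STEP{} or \JUMP. Two
rules apply to each entry node $x$ of a window, ahead of the basic rules.
\begin{description}
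\item[\PRUNE] If $x=y^{+j}$, where $y$ is an entry node above $x$ in the same
window and $j$ is a positive multiple of $p$, then $x$ is rejected and has no
children.
\item[\JUMP] If $x$ is not pruned and $k=e-t(x)$ is a multiple of $p$, then $x$
receives the additional child $x^{+k}$.
\end{description}
Every node that is not pruned is treated by the basic rules. An
\emph{accepted branch} is a path from the root to an accepted node.
Theorems~\ref{thm:term}--\ref{thm:compl} hold however we choose which windows
to open. Opening none gives the basic tableau.

We record one consequence of Definition~\ref{def:loop}. The labels of $v$ and
$u$ have the same origins and the same fixed operators. Any operator extracted
below $v$ originates strictly inside one of these origins, so it is moving.
Hence, up to marks, the only fixed operators on the loop and in the window are
those of $\Gamma(u)$. Each has $b\ge t(u)>t(v)$, so the choice of $e$ gives
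\begin{equation}
\label{eq:bounds}
b\ge e,\qquad\text{and}\qquad a\le t(v)\ \text{ or }\ a\ge e .
\end{equation}
In particular, for such nodes $x^{+k}$ is a state whenever $t(x)+k\le e$.

\subsection{Soundness}

We first show that jumps abbreviate sequences of basic rules. Termination and
soundness both follow from this.

\begin{lemma}
\label{lem:shift}
Let $x$ lie on a loop $(v,u)$ or in its window, and let $k\ge0$ satisfy
$t(x)+k<e$. The basic rules reject or accept $x^{+k}$ exactly when they reject
or accept $x$. If an expansion or \STEP{} gives $x$ the children $y_i$, then
the same rule gives $x^{+k}$ the children $y_i^{+k}$.
\end{lemma}
\begin{proof}
The shift preserves literals, connectives, and marks, and is injective on
formulas. Apart from these data, the rules test only whether $a\le t$ and
whether $t<b$. For a moving operator, the outcomes are unchanged because its
bounds move with $t$. For a fixed operator, they are unchanged
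by~\eqref{eq:bounds}, because $t(x)$ and $t(x)+k$ both lie in $[t(v),e-1]$.
Finally, extracted operators are moving, so the shift turns an extracted
formula $\tex^{t(x)}(\varphi_i)$ into $\tex^{t(x)+k}(\varphi_i)$.
\end{proof}

\begin{lemma}
\label{lem:unfold}
Every node $y$ of the tableau satisfies $u_0\Rightarrow y$.
\end{lemma}
\begin{proof}
We use induction on the depth of $y$. The only case to consider is a \JUMP{}
child $y=x^{+k}$, where $x$ is in the window of a loop $(v,u)$. The path from $v$
through $u$ to $x$ uses only basic rules and ends with a \STEP. So all its nodes
before $x$ have time less than $t(x)=e-k$, and Lemma~\ref{lem:shift} gives
$v^{+j}\Rightarrow u^{+j}\Rightarrow x^{+j}$ for $0\le j\le k$.
Since $v^{+j}=u^{+(j-p)}$ for $j\ge p$, and $p$ divides $k$,
\[
u_0\Rightarrow u\Rightarrow u^{+p}\Rightarrow u^{+2p}\Rightarrow\dots
\Rightarrow u^{+k}\Rightarrow x^{+k}. \qedhere
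\]
\end{proof}

\begin{theorem}[Termination]
\label{thm:term}
The tableau for $\phi$ is finite, and all its times are at most $\hz(\phi)+1$.
\end{theorem}
\begin{proof}
Extraction from an operator $\psi$ happens at a time $t\le b$, and gives
formulas of horizon at most $t+\hz(\varphi_i)\le\hz(\psi)$. Thus basic rules
never create a formula of horizon above $\hz(\phi)$, and \STEP{} applies only
at times $t\le b\le\hz(\phi)$. By Lemma~\ref{lem:unfold}, all times are at most
$\hz(\phi)+1$. Both \STEP{} and \JUMP{} increase the time, while an expansion
keeps the time and reduces the total size of the unmarked formulas. So every
branch is finite. Each node has at most three children, so the tree is finite.
\end{proof}

Next we give a meaning to states. For $\psi=\varphi_1\B_{[a,b]}\varphi_2$, let
$\psi[s]=\varphi_1\B_{[\max(a,s),\,b]}\varphi_2$. If this interval is empty,
$\psi[s]$ is false for $\sU$ and true for $\sR$.

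\begin{definition}
For a literal $\ell$ and an operator $\psi$, put
\[
\begin{aligned}
w\models_t\ell &\quad\text{iff}\quad (w,t)\models\ell,\\
w\models_t\psi &\quad\text{iff}\quad (w,0)\models\psi[t],\\
w\models_t\overline\psi &\quad\text{iff}\quad (w,0)\models\psi[t+1].
\end{aligned}
\]
Extend $\models_t$ to $\land$, $\lor$, and sets as usual. A state $x$ is
\emph{satisfiable} if $w\models_{t(x)}\Gamma(x)$ for some $w$.
\end{definition}

By definition, $w\models_t\tex^t(\varphi)$ iff $(w,t)\models\varphi$.
In particular, the root is satisfiable iff $\phi$ is.

\begin{lemma}
\label{lem:local}
A state accepted by a basic rule is satisfiable, and one rejected by a basic
rule is not. A state to which an expansion or \STEP{} is applied is satisfiable
iff one of the children created by that rule is.
\end{lemma}
\begin{proof}
An accepted label is a consistent set of literals. A rejected label contains
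inconsistent literals or a marked until whose remaining interval is empty.

The propositional expansions are immediate. For an operator $\psi$ with
$a\le t\le b$, separating the instant $t$ from the rest of $[t,b]$ shows that,
under $\models_t$,
\[
\begin{aligned}
\psi&\equiv\tex^t(\varphi_2)\lor\bigl(\tex^t(\varphi_1)\land\overline\psi\bigr)
&&\text{for }\sU,\\
\psi&\equiv\tex^t(\varphi_2)\land\bigl(\tex^t(\varphi_1)\lor\overline\psi\bigr)
&&\text{for }\sR.
\end{aligned}
\]
These are the rules of Table~\ref{tab:rules}.

Let \STEP{} produce $y$ from $x$, and put $t=t(x)$. The operators it drops are
marked releases with $b=t$, which are true. The unmarked operators have $a>t$,
so $\psi[t]=\psi[t+1]$ for them. Hence $w\models_t\Gamma(x)$ iff $w(t)$ satisfies
the literals of $x$ and $w\models_{t+1}\Gamma(y)$. These literals are
consistent, and the second condition does not involve $w(t)$. So $x$ is
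satisfiable iff $y$ is.
\end{proof}

\begin{theorem}[Soundness]
\label{thm:sound}
If the tableau for $\phi$ has an accepted branch, then $\phi$ is satisfiable.
\end{theorem}
\begin{proof}
An accepted node $y$ is satisfiable, and $u_0\Rightarrow y$ by
Lemma~\ref{lem:unfold}. By Lemma~\ref{lem:local}, satisfiability passes
backward along this derivation to $u_0$.
\end{proof}

The proof also yields a signal. List one solution of the literals for each
instant that the branch completes by \STEP{} or \textsf{EMPTY}. For each jump of
length $k$, repeat the $p$ values of its loop another $k/p$ times, directly after
that loop.

\subsection{Completeness}

\begin{theorem}[Completeness]
\label{thm:compl}
If $\phi$ is satisfiable, then its tableau has an accepted branch.
\end{theorem}
\begin{proof}
Suppose that no node is accepted. We use the following observation.
\begin{quote}
$(*)$ Let $x$ be an unpruned entry node with $x^{+k}$ satisfiable, where either
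$k=0$, or $x$ is in a window and $t(x)+k<e$. Then expansions followed by one
\STEP{} lead from $x$ to a node $x'$ with $x'^{+k}$ satisfiable.
\end{quote}
Indeed, Lemmas~\ref{lem:shift} and~\ref{lem:local} let us choose, at each
expansion, a child whose shift by $k$ is satisfiable. By the same lemmas, the
poised node we reach is not rejected, and its \STEP{} child is as required.

Call an entry node \emph{free} if it is a head or lies outside all windows. The
root is free and satisfiable. Since the tableau is finite, we can choose a
satisfiable free node $u$ with the greatest time. If $u$ is not a head, then
$(*)$ with $k=0$ gives a later one. So $u$ is the head of a window, with period
$p$ and deadline $e$.

Consider the pairs $(x,k)$ where $x$ is an entry node of this window, $k\ge0$ is
a multiple of $p$, $t(x)+k\le e$, and $x^{+k}$ is satisfiable. One such pair is
$(u,0)$. Choose a pair with $t(x)+k$ greatest and, subject to this, with $t(x)$
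least. Then $x$ is not pruned: if \PRUNE{} applied with $x=y^{+j}$, the pair
$(y,j+k)$ would have the same sum and an earlier node.

If $t(x)+k=e$, then $x^{+k}$ is the \JUMP{} child of $x$. If $t(x)+k<e$, then
$(*)$ gives $x'$ with $x'^{+k}$ satisfiable and $t(x)+k<t(x')+k\le e$. By the
choice of the pair, $x'$ is not in the window, so $t(x')=e$ and $k=0$. In both
cases we have found a satisfiable free node with time $e>t(u)$, a contradiction.
\end{proof}

\subsection{Complexity}
\label{sec:complexity}

A tableau that never jumps would also satisfy the three theorems above. The
following result, which they do not depend on, shows that ours does skip long
intervals on every branch, including those of unsatisfiable formulas.

\begin{theorem}
\label{thm:size}
Let $\phi$, in strict normal form, have $n\ge1$ occurrences of operators. Let
$c$ be the largest bound of a nested one, or $0$ if there is none. If a window is
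opened whenever possible, then every branch has at most $2^{O(n(c+1))}$
applications of \STEP{} and \JUMP.
\end{theorem}
\begin{proof}
Put $m=n(c+1)$ and fix a branch. We count its entry nodes other than the root;
their labels consist of unmarked operators. By Lemma~\ref{lem:unfold}, an origin
that is unnested in $\phi$ has only one copy. A copy of a nested origin in such
a node $x$ is determined by that origin and its \emph{remaining time}
$b-t(x)\in[0,c]$.

Let $P$ be the set of operators whose origin is maximal in one of these nodes
that is free and contains them. Once an origin is maximal at a free node, no new
copy of it is extracted and no window from there on moves its copies. Hence
$|P|\le m$. The bounds of operators in $P$ cut time into at most $M=2m+1$
intervals, each closed on the left and open on the right. Every deadline on the
branch is one of these bounds, so the branch meets at most $2m$ windows.

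Describe an entry node in a window by its fixed operators, together with the
origins and remaining times of the others. Outside windows do the same, using
the operators with maximal origin in place of the fixed ones. The first part is
a subset of $P$, so there are at most $Q=4^m$ descriptions.

Two entry nodes outside windows and in the same interval have different
descriptions. Otherwise they would form a loop. No window would lie between
them, since its deadline would separate them, so the later node would be a head.
Thus at most $MQ$ of the counted nodes are outside windows, and every period
satisfies $p\le MQ+1$. Inside a window, two entry nodes with equal descriptions
and equal times modulo $p$ trigger \PRUNE. So a window contains at most $pQ+1$
entry nodes of the branch. The total is at most
\[
MQ+2m\bigl((MQ+1)Q+1\bigr)=2^{O(m)}. \qedhere
\]
\end{proof}

This bound is exponential in the value of $c$. It improves on the bound
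$\hz(\phi)+1$ from Theorem~\ref{thm:term} only when the unnested bounds are much
larger than the nested ones.

\section{Conclusion}
\label{sec:concl}

Requiring a loop before a jump, and pruning later repetitions, makes the
tree-shaped tableau for bounded discrete-time STL finite, sound, and complete.
The proof rests on the fact that the basic rules commute with time shifts
between two interval bounds. We have not implemented the rule, and its practical
performance relative to~\cite{ZLBC26} remains to be measured.

\end{document}
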